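# When Range Folding Undoes Aliasing: $K\ge 2$ Generic Sinusoids from $3K+1$ Integrated Modulo Samples That Contain a Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-Nyquist spectral estimation from modulo samples must invert two foldings: the modulo folds the amplitude, and undersampling folds the frequency. Guo, Zhu and Bhandari do this with four channels, two thresholds and a delay. We show that the first folding can undo the second when the sampler has finite bandwidth. Let a sum of $K\ge2$ real sinusoids pass through one modulo, one filter and one uniform sampler of arbitrary rate. If the filter is an integrating aperture, then for almost every signal, $3K+1$ consecutive samples determine it provided that one of them contains a fold. This fails for $3K$ samples. For apertures and for stable, strictly proper rational filters, the infinite record determines every signal that exceeds the threshold, has no tone at a filter null, and has frequencies that, together with the sampling rate, are rationally independent. Uniqueness holds among all sums of at most $K$ sinusoids, with no bound on amplitude or frequency. These are identifiability results, and we give no efficient algorithm.

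**Index Terms.** Aliasing, identifiability, spectral estimation, sub-Nyquist sampling, unlimited sampling.

## I. Introduction

Sampling below the Nyquist rate is attractive wherever fast converters are costly. Its basic test case is a sum of sinusoids,
$$g(t)=\sum_{k=1}^K g_k(t),\qquad g_k(t)=a_k\cos\omega_kt+b_k\sin\omega_kt. \tag{1}$$
A grid of step $T$ cannot separate $\omega$ from $\omega+\omega_s$, where $\omega_s=2\pi/T$. A linear time-invariant filter does not help, since it only reweights the tones. Sub-Nyquist systems therefore add a second clock, a delayed channel, or a time-varying element such as a mixer [2], [3].

**The Unlimited Sensing Framework.** The Unlimited Sensing Framework (USF) [4] avoids saturation by folding the input before it is sampled:
$$\mathscr M_\lambda(g)=g-2\lambda\left\lfloor \frac{g}{2\lambda}+\frac12\right\rfloor .$$
Guo, Zhu and Bhandari [1] call this *range folding*, and call aliasing *domain folding*. They invert the first with two incommensurate thresholds and the second with a delay $T_d\le\pi/\max_k\omega_k$. Their four channels use $6K'+4$ samples for $K'$ complex exponentials, which is $12K+4$ samples for (1).

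**Related Works.** Pavlíček, Guo and Bhandari [6] lower this count to $6K'$, again with several channels. The single-channel methods of [5] and [7] need oversampling and known carrier frequencies, respectively. All of these works sample the folded signal pointwise.

Kvich et al. [8] point out that a real converter low-pass filters the folded signal. They treat this as an error and remove it with a mixer. Florescu, Krahmer and Bhandari [9] estimate fold times from oversampled data with folding transients. The idea that a smeared fold carries timing information is present in their work.

In general analytic models, $2d+1$ generic measurements identify $d$ parameters up to indistinguishability [10], [11], and [12] studies when $d+1$ suffice. These results do not apply here. Our grid is fixed, our measurements are only piecewise analytic, and distinguishability is itself the question.

**Technical Challenges and Motivation.** In [1], the two foldings are two obstacles. We ask whether one can remove the other: *can range folding undo domain folding?*

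With pointwise samples it cannot, because the modulo commutes with sampling. It does not commute with a filter. A filtered sample depends on the times at which folds occur, and these lie off the grid. The difficulty is that the number, levels and times of the folds are unknown, and a competing signal may fold arbitrarily often within one sample.

**Contributions.** Let $K\ge2$. We use one channel and one threshold, at any sampling rate.

- **C1. Infinite records.** For apertures and stable, strictly proper rational filters, exceeding the threshold removes aliasing, provided the frequencies are non-resonant and avoid the filter's nulls. For apertures and undersampled signals of this kind, exceeding the threshold is also necessary (Theorem 1).
- **C2. Finite records.** For apertures and almost every signal, $3K+1$ consecutive samples suffice if they contain a fold (Theorem 2). The count is optimal for this statement (Proposition 1).
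- **C3. Noise.** Both results have qualitative versions with noise (Corollary 2).

Compared with [1], [6], we need fewer samples, a single channel and no bound on the frequencies. Those works, unlike this one, give explicit algorithms. Our main tool for C2 is Ax's theorem in functional transcendence [13]. Our use of derivations follows the approach of [13], [14].

**Notation.** The parameter space is
$$X=\{x=(a,b,\omega)\in\mathbb R^{3K}:0<\omega_1<\dots<\omega_K\},$$
and $g=g_x$ is given by (1). The amplitudes are $A_k=(a_k^2+b_k^2)^{1/2}$. They may vanish, so $X$ represents every sum of at most $K$ sinusoids of positive frequency. We put $p_k(t)=b_k\cos\omega_kt-a_k\sin\omega_kt$, so that $g_k'=\omega_kp_k$, and $u_k=e^{i\omega_kT}$.

The set of *levels* is $\Lambda=\lambda+2\lambda\mathbb Z$; note that $0\notin\Lambda$. A *fold* is a time at which $g-\ell$ changes sign for some $\ell\in\Lambda$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\partial_v$ for the derivative along $v$, and $\operatorname{td}$ for transcendence degree over $\mathbb C$. Tildes mark a competing signal.

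## II. Single-Channel Sub-Nyquist USF Spectral Estimation

**Problem Statement.** Given $\lambda,T>0$ and a filter $\varphi$, we observe
$$y[n]=\big(\varphi*\mathscr M_\lambda(g)\big)(nT).$$
A set of samples *determines* $g$ if every $g_{\tilde x}$, $\tilde x\in X$, with the same samples equals $g$.

**Mathematical Model of the Sensing Pipeline.** We consider two kinds of filter.

- An *aperture* of length $0<\tau\le T$ gives $y[n]=\tau^{-1}\int_{I_n}\mathscr M_\lambda(g)$, where $I_n=(nT,nT+\tau)$.
- A *rational filter* is a stable causal filter with transfer function $Q/P$, where $P$ and $Q\neq0$ are real polynomials and $\deg Q<\deg P$. RC and Butterworth low-pass filters are examples.

**Simplification of the Measurements.** For an aperture, let $t_j$, $j\in J_n$, be the folds in $I_n$. Let $\ell_j$ be their levels, and let $s_j=+1$ for an upward and $s_j=-1$ for a downward crossing. Integrating the piecewise constant residue gives
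$$\tau y[n]=\int_{I_n}g+2\lambda\sum_{j\in J_n}s_jt_j+\rho_n,\qquad g(t_j)=\ell_j, \tag{2}$$
with $\rho_n\in2\lambda(\mathbb ZT+\mathbb Z\tau)$. We call the data $(J_n,s_j,\ell_j,\rho_n)$ the *pattern*. A finite record has countably many possible patterns.

**Overview of the Strategy.** The first term of (2) cannot distinguish a tone from a suitably rescaled alias. The fold times can, and they take over the role of the delayed channel in [1].

For an infinite record we argue geometrically. The samples trace out a function on a torus, and aliases correspond to different straight-line flows through the same sample points. The singularities left by the folds reveal the direction of the true flow.

**Theorem 1.** *Let $K\ge2$, and let $\varphi$ be an aperture or a rational filter. Suppose that $\omega_1,\dots,\omega_K,\omega_s$ are linearly independent over $\mathbb Q$, and that $A_k>0$ and $\widehat\varphi(\omega_k)\ne0$ for all $k$.*

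*(a) If $\|g\|_\infty>\lambda$, then $\{y[n]\}_{n\ge0}$ determines $g$.*

*(b) If $\varphi$ is an aperture, $\|g\|_\infty\le\lambda$ and $\omega_K>\omega_s/2$, then it does not.*

Both theorems of this paper use the following fact about level sets.

**Lemma 1.** *Let $K\ge2$, and let $z_1,\dots,z_K$ be nonzero elements of an extension of a field $E$, with $K-1$ of them algebraically independent over $E$. Suppose that*
$$\sum_k(c_kz_k+c_k'z_k^{-1})=\ell,\qquad c_k,c_k',\ell\in E\setminus\{0\}.$$
*Then the $2K$ elements $z_k^{\pm1}$ are linearly independent over $E$.*

*Proof.* Say $z_2,\dots,z_K$ are independent, and let $R=E[z_2^{\pm1},\dots,z_K^{\pm1}]$. Suppose that $\sum_k(d_kz_k+d_k'z_k^{-1})=0$.

If $(d_1,d_1')$ is not a multiple of $(c_1,c_1')$, the two equations give $z_1^{\pm1}\in R$. Then $z_1$ is a monomial, so $c_1z_1+c_1'z_1^{-1}$ has at most two terms. By hypothesis it has $2K-1\ge3$ terms, a contradiction.

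Hence $(d_1,d_1')=\mu(c_1,c_1')$. Eliminating $z_1$ leaves an identity in $R$ with constant term $\mu\ell$. So $\mu=0$, and all $d_k,d_k'$ vanish. ∎

*Proof of Theorem 1.* Define on $\mathbb T^K$
$$G(\theta)=\sum_k(a_k\cos\theta_k+b_k\sin\theta_k),\qquad Y(\theta)=\int\varphi(t)\,\mathscr M_\lambda\big(G(\theta-t\omega)\big)\,dt .$$
Then $y[n]=Y(nT\omega)$, and Kronecker's theorem gives $\|g\|_\infty=\max G=\sum_kA_k$. The function $t\mapsto G(\theta-t\omega)$ is analytic with mean zero, so it meets $\Lambda$ only at isolated times. By dominated convergence $Y$ is continuous. The same holds for the function $\tilde Y$ of any competitor.

In the sense of distributions,
$$P(\partial_\omega)Y=Q(\partial_\omega)f. \tag{3}$$
For a rational filter, $f=\mathscr M_\lambda(G)$. For an aperture, we take $P(s)=\tau s$, $Q=1$ and $f=\mathscr M_\lambda(G(\cdot+\tau\omega))-\mathscr M_\lambda(G)$.

Assume first that $\|g\|_\infty>\lambda$ and that $\tilde g$ has the same samples as $g$.

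**i) A Fold Surface.** The function $G$ has finitely many critical points, and their complement is connected. So $\{G=\lambda\}$ has a regular point. Near it, the level set is an analytic graph $\Sigma$ over $K-1$ of the coordinates. Lemma 1, with $z_k=e^{i\theta_k}$, shows that
$$\partial_vG=0\text{ on a nonempty open part of }\Sigma\quad\Longrightarrow\quad v=0. \tag{4}$$
It also shows that $G(\cdot+\tau\omega)$ is not constant on $\Sigma$. Otherwise it would be a real multiple of $G$, so every $e^{i\omega_k\tau}$ would be real and $\omega_1/\omega_2$ would be rational.

Shrink $\Sigma$ so that $\partial_\omega G\ne0$ and $G(\cdot+\tau\omega)\notin\Lambda$ on it. Then $f$ is smooth up to each side of $\Sigma$, with jump $[\![f]\!]=\pm2\lambda$.

We use the standard jump rule. If a constant-coefficient operator has order $d\ge1$ and principal part $\mathcal P_d$, its action on $f$ has the most singular term
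$$[\![f]\!]\;\mathcal P_d(\nabla G)\;\delta^{(d-1)}(G-\lambda). \tag{5}$$
If $\partial_vY=0$, then (3) gives $\partial_vQ(\partial_\omega)f=0$. By (5), $\partial_vG=0$ on $\Sigma$, so $v=0$. Thus $Y$ is not invariant along any direction.

**ii) Domain Unfolding.** Let $\Gamma\subset\mathbb T^{2K}$ be the closure of $\{nT(\omega,\tilde\omega):n\ge0\}$. It is a closed subgroup, and $Y(\theta)=\tilde Y(\tilde\theta)$ for $(\theta,\tilde\theta)\in\Gamma$. Let $\Gamma_0\subset\mathbb R^{2K}$ be its tangent space at $0$.

By Kronecker's theorem, $\Gamma$ projects onto the first factor, and hence so does $\Gamma_0$. If $(v,0)\in\Gamma_0$, then $Y$ is invariant along $v$, so $v=0$. Therefore $\Gamma_0$ is the graph of an invertible matrix $U$, and $Y(\theta)=\tilde Y(U\theta)$ on $\mathbb R^K$.

Put $v=U^{-1}\tilde\omega$. Equation (3) for the competitor reads $P(\partial_v)Y=Q(\partial_v)(\tilde f\circ U)$. Hence
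$$P(\partial_v)Q(\partial_\omega)f=P(\partial_\omega)Q(\partial_v)(\tilde f\circ U). \tag{6}$$
The function $\tilde f\circ U$ is an analytic function plus a function that is locally constant off the zeros of some analytic $W\not\equiv0$. Locally $W=(G-\lambda)^mW_0$, where $W_0$ does not vanish identically on $\Sigma$. Shrink $\Sigma$ to a connected piece on which $W_0\neq0$. Then $\tilde f\circ U$ has a constant jump across $\Sigma$, possibly zero.

Apply (5) to (6). The ratio $r=\partial_vG/\partial_\omega G$ satisfies $r^{\deg P}=\text{const}\cdot r^{\deg Q}$ on $\Sigma$. It takes finitely many values, so it is a constant $c$. By (4), $v=c\,\omega$.

Both $T(\omega,\tilde\omega)$ and $T(c\,\omega,\tilde\omega)$ lie in $\Gamma$, so $((1-c)T\omega,0)\in\Gamma$. The group $\Gamma\cap(\mathbb T^K\times\{0\})$ has zero tangent space and is therefore finite. Thus $(1-c)T\omega\in2\pi\mathbb Q^K$, which forces $c=1$. So the whole line $\mathbb R(\omega,\tilde\omega)$ lies in $\Gamma$, and the two filter outputs agree at all real times.

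**iii) Range Unfolding.** Put $d=g-\tilde g$. Away from isolated times, $\mathscr M_\lambda(g)-\mathscr M_\lambda(\tilde g)$ has derivative $d'$. The filter equation now gives $Q(\partial_t)d'=0$ for a rational filter, and $d'(\cdot+\tau)=d'$ for an aperture. These identities hold on an interval, hence everywhere.

So $d$ contains only frequencies at which $\widehat\varphi$ vanishes, and $\tilde g$ contains each tone $g_k$ unchanged. Since it has at most $K$ tones, $\tilde g=g$. This proves (a).

For (b), let $\nu\in(0,\omega_s/2)$ be congruent to $\pm\omega_K$ modulo $\omega_s$. We have $|\widehat\varphi(\omega)|=|\sin(\omega\tau/2)/(\omega\tau/2)|$. Since $\nu\tau/2<\pi/2$ and $\nu<\omega_K$, it follows that $|\widehat\varphi(\nu)|\ge|\widehat\varphi(\omega_K)|$. So some tone of frequency $\nu$ and amplitude at most $A_K$ has the same aperture averages as $g_K$. Substitute it for $g_K$. Neither signal exceeds $\lambda$ in modulus, so their samples agree. ∎

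## III. Single-Channel Spectral Estimation from Finite Records

In this section $\varphi$ is an aperture.

**Theorem 2.** *Let $K\ge2$, $\lambda>0$ and $0<\tau\le T$. For Lebesgue-almost every $x\in X$ the following holds. If $g_x$ has a fold in at least one of $I_0,\dots,I_{3K}$, then no other $\tilde x\in X$ has the same samples $y[0],\dots,y[3K]$.*

If the theorem failed, two different analytic families of signals would have the same samples. We first find all algebraic relations within one family. We then show that the samples force the two families to share their phases $\omega_kT$ and $\omega_kt_j$. An annihilating filter completes the proof.

### A. Sub-Problem: Independence of the Fold Times

Let $B\subset\mathbb R^{3K}$ be an open ball, and let $\mathbb F$ be the field of fractions of the complex-valued analytic functions on $B$. A *family* consists of:

- a pattern for $I_0,\dots,I_{3K}$ with $J\ge0$ folds;
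- an analytic map $x:B\to X$ with invertible Jacobian;
- analytic functions $t_1,\dots,t_J:B\to\mathbb R$, distinct at each point, with $g(t_j)=\ell_j$.

Its samples $y[n]\in\mathbb F$ are defined by (2).

Put $\mathcal T=\{T\}$ if $\tau/T\in\mathbb Q$, and $\mathcal T=\{T,\tau\}$ otherwise. The *phases* are the functions $\omega_k\sigma$ with $\sigma\in\mathcal T\cup\{t_1,\dots,t_J\}$. Let $V$ be their $\mathbb Q$-span, and set
$$z_{kj}=e^{i\omega_kt_j},\qquad E=\mathbb C\big(a,b,\{e^{iw}\}_{w\in V}\big),\qquad F=E(\omega,t_1,\dots,t_J).$$

We quote two results.

**Ax's theorem** [13, Thm. 3]. If real analytic functions $w_1,\dots,w_r$ on $B$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}\mathbb C(w,e^{iw})\ge r+\rho$, where $\rho$ is the rank of their Jacobian over $\mathbb F$.

One can choose $3K-\rho$ components of $x$ whose gradients are independent modulo those of $w$. They are algebraically independent over $\mathbb C(w,e^{iw})$. Hence
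$$\operatorname{td}\mathbb C(x,w,e^{iw})\ge r+3K. \tag{7}$$

**Tijdeman's bound** [15]. A nonzero function $\sum_jP_j(\nu)e^{\alpha_j\nu}$, with polynomials $P_j$ and $M=\sum_j(1+\deg P_j)$, has at most $3(M-1)+4R\max_j|\alpha_j|$ zeros in a disc of radius $R$.

**Lemma 2.** *In every family:*

*(a) the phases are $\mathbb Q$-linearly independent modulo constants;*

*(b) the components of $x$, the $t_j$, the $z_{kj}$ with $k\ge2$, and the $e^{i\omega_k\sigma}$ with $\sigma\in\mathcal T$ form a transcendence basis of $F$.*

*In particular, $\operatorname{td}F=3K+\dim V$, and the $\omega_k$ and $t_j$ are algebraically independent over $E$.*

*Proof.* (a) Use $x$ as local coordinates. Differentiating $g(t_j)=\ell_j$ along the scaling of $(a,b)$ gives $\ell_j+g'(t_j)\dot t_j=0$. So $g'(t_j)\ne0$.

A relation among the phases has the form
$$\sum_{j}\mu_j(\omega)t_j+\mu_0(\omega)=\text{const},$$
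where $\mu_1,\dots,\mu_J$ are rational linear forms. If these all vanish, the relation is trivial by the choice of $\mathcal T$. Otherwise, fix a point with rationally independent frequencies. The numbers $\mu_j=\mu_j(\omega)$ are then not all zero, and $\sum_j\mu_jt_j$ does not depend on $(a,b)$.

Replace $g$ by $g-\varepsilon\psi$, where $\psi$ is a real-valued combination of $e^{\pm i\omega_1t}$ and $e^{\pm i\omega_2t}$. By Lagrange inversion, the simple root $t_j$ moves to
$$t_j+\sum_{m\ge1}\frac{\varepsilon^m}{m}\operatorname{Res}_{t=t_j}\frac{\psi(t)^m}{(g(t)-\ell_j)^m}.$$
So the $\mu_j$-weighted sum of these residues vanishes for every $m$. This identity is polynomial in the coefficients of $\psi$, so it holds for complex coefficients too. Expanding $\psi^m$ shows that
$$\Phi_m(\nu)=\sum_j\mu_j\operatorname{Res}_{t=t_j}\frac{e^{i\nu t}}{(g(t)-\ell_j)^m}$$
vanishes at every sum of $m$ elements of $\{\pm\omega_1,\pm\omega_2\}$. These are $(m+1)^2$ distinct points with $|\nu|\le m\omega_2$.

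The $j$th residue is $e^{i\nu t_j}$ times a polynomial of degree exactly $m-1$, and the $t_j$ are distinct. So $\Phi_m\not\equiv0$, and Tijdeman's bound allows only $O(m)$ such zeros. This is a contradiction for large $m$.

(b) The equation $g(t_j)=\ell_j$ makes $z_{1j}$ algebraic over $\mathbb C(a,b,z_{2j},\dots,z_{Kj})$. So $F$ is algebraic over the field generated by the listed elements. There are $3K+\dim V$ of them, and (7) shows that they are independent. Finally, $E$ is algebraic over the field generated by those other than the $\omega_k$ and $t_j$. ∎

### B. Sub-Problem: Rigidity of the Samples

We begin with apertures that contain no fold. Note that
$$\int_{I_n}g=\sum_k\big(C_ku_k^n+\overline{C_k}u_k^{-n}\big),\qquad C_k=\frac{a_k-ib_k}{2}\int_0^\tau e^{i\omega_kt}dt. \tag{8}$$

**Lemma 3.** *For any set $S$ of at most $3K$ nonnegative integers, the functions $x\mapsto\int_{I_n}g_x$, $n\in S$, have independent gradients almost everywhere.*

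*Proof.* We may assume $|S|=3K$. In the coordinates $(C,\overline C,\omega)$, the Jacobian has, up to constants, the columns
$$u_k^n,\qquad u_k^{-n},\qquad n\big(C_ku_k^n-\overline{C_k}u_k^{-n}\big).$$
It suffices to show that its determinant is a nonzero Laurent polynomial in independent variables $C,\overline C,u$. Substitute $C_k=1$, $\overline{C_k}=0$ and $u_k=k+1$. A row dependence would give a nonzero real polynomial with at most $3K$ terms, a double root at each $u_k$ and a root at each $1/u_k$. This makes $3K$ positive roots, contrary to Descartes' rule of signs. ∎

For a $\mathbb C$-linear derivation $D:F\to\mathbb F$, define its *twist* by
$$L(w)=\frac{De^{iw}}{ie^{iw}}-Dw,\qquad w\in V.$$
The twist is $\mathbb Q$-linear in $w$ and measures the failure of the chain rule. Vector fields with coefficients in $\mathbb F$ have zero twist.

**Lemma 4.** *Consider a family with $J\ge1$. If $D$ has $L(V)\subset\mathbb C$ and $Dy[n]=0$ for $0\le n\le3K$, then $D=0$. In particular, the Jacobian of $(y[0],\dots,y[3K])$ has rank $3K$ almost everywhere on $B$.*

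*Proof.* Write $[f]_n=f(nT+\tau)-f(nT)$, and put
$$d_n=[g]_n-2\lambda\sum_{j\in J_n}s_j .$$
This is a nonconstant function of $x$, so $d_n\ne0$.

**i) Linearization.** For $\xi=(\alpha,\beta,\gamma,\epsilon)\in\mathbb F^{3K+1}$, define
$$h(t)=\sum_k\big(\alpha_k\cos\omega_kt+\beta_k\sin\omega_kt+\gamma_k\,t\,p_k(t)\big)$$
and the linear forms
$$q_j(\xi)=\frac{h(t_j)+\epsilon\sum_kL(\omega_kt_j)p_k(t_j)}{g'(t_j)},$$
$$r_n(\xi)=\int_{I_n}h+\epsilon\sum_k\frac{[L(\omega_k\,\cdot)\,g_k]_n}{\omega_k}-2\lambda\sum_{j\in J_n}s_jq_j(\xi).$$
Let $\xi_D=(Da,Db,D\omega,1)$. Applying $D$ to $g(t_j)=\ell_j$ gives $Dt_j=-q_j(\xi_D)$. Applying it to (2), with $\int_{I_n}g=-\sum_k[p_k]_n/\omega_k$, gives $r_n(\xi_D)=\tau Dy[n]=0$.

So the $3K+1$ forms $r_n$ are linearly dependent. Let $S$ index a minimal dependent subset, and let $Z$ be its common kernel. Then $\dim Z=3K+2-|S|$.

**ii) Every Sample Is Involved.** Some $n\in S$ has $J_n\neq\emptyset$. Otherwise $|S|\le3K$, and restricting to $\epsilon=0$ contradicts Lemma 3. Fix any such $n$ and any $j\in J_n$.

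Let $F_j$ be generated over $\mathbb C$ by $x$, the $e^{i\omega_kT}$ and $e^{i\omega_k\tau}$, and the $t_{j'},z_{kj'}$ with $j'\ne j$. By Lemma 2, $t_j,z_{2j},\dots,z_{Kj}$ are algebraically independent over $F_j$. By Lemma 1, the $4K$ elements $z_{kj}^{\pm1}$ and $t_jz_{kj}^{\pm1}$ are then linearly independent over $F_j$.

The forms $r_m$ with $m\in S\setminus\{n\}$ already define $Z$, and their coefficients lie in $F_j$. So $Z$ has a basis with entries in $F_j$. For a basis vector $\xi$, the equation $r_n(\xi)=0$ shows that $q_j(\xi)\in F_j$. Multiply the definition of $q_j$ by $g'(t_j)=\sum_k\omega_kp_k(t_j)$ and compare coefficients. This gives
$$\gamma=0,\qquad h=\sum_k\big(q_j(\xi)\,\omega_k-\epsilon L(\omega_kt_j)\big)p_k. \tag{9}$$
By linearity, (9) holds for all $\xi\in Z$.

If $\xi\in Z$ has $\epsilon=0$, then $h=cg'$ with $c=q_j(\xi)$. Hence $0=r_n(\xi)=c\,d_n$, and $\xi=0$. Therefore $\dim Z\le1$, so $S=\{0,\dots,3K\}$. It follows that (9) holds for $\xi_D$ and every fold $j$.

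**iii) The Twist Vanishes.** Take $\xi=\xi_D$. By (9), $(q_j-q_{j'})\omega_k$ is constant for each $k$. Since $\omega_1/\omega_2$ is not constant, all $q_j$ have a common value $c$. Then $L_k=L(\omega_kt_j)$ does not depend on $j$. The equations $r_n=0$ become
$$c\,d_n+\sum_k\frac{\eta_{k,n}}{\omega_k}=0,\qquad \eta_{k,n}=\big[(L(\omega_k\,\cdot)-L_k)\,g_k\big]_n. \tag{10}$$
Eliminate $c$ between $n=0$ and $n=1$. Since $d_n,\eta_{k,n}\in E$, Lemma 2 gives $d_0\eta_{k,1}=d_1\eta_{k,0}$ for each $k$.

Differentiate this identity in $a_l$ and $b_l$ for some $l\ne k$. The result is $\eta_{k,1}=u_l\eta_{k,0}=u_l^{-1}\eta_{k,0}$, so $\eta_{k,0}=\eta_{k,1}=0$.

As functions of $x$, $g_k(nT)$ and $g_k(nT+\tau)$ are linearly independent over $\mathbb C$. Hence $L(\omega_k\sigma)=L_k$ for $\sigma=0,\tau,T$. The case $\sigma=0$ gives $L_k=0$, so $L=0$. Now (10) gives $c=0$, and (9) gives $Dx=0$. Also $Dt_j=-c=0$. Thus $D$ kills every generator of $F$. ∎

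### C. Proof of Theorem 2

**i) Reduction to Two Families.** Suppose that the set of exceptional $x$ is not null. Then it is not null for some fixed pair of patterns, the first of which has $J\ge1$.

Consider the tuples $(x,t,\tilde x,\tilde t)$ with $x\ne\tilde x$, distinct $t_j$ and distinct $\tilde t_j$, which satisfy the level equations and give equal values in (2). They form an analytic subset of an open set. Such a set is a countable union of analytic submanifolds [16]. By Sard's theorem, the projection to $x$ is a submersion at some point of one of them.

A local section makes $t,\tilde x,\tilde t$ analytic functions of $x$ on a ball $B$, with $\tilde x\neq x$ and $\tilde y=y$. By Lemma 4 we may shrink $B$ so that $y$ is an immersion and $\tilde x$ has constant rank.

If this rank were below $3K$, then $\tilde x$ would be constant along a curve. The isolated roots $\tilde t_j$, and hence $y$, would also be constant along it. This is impossible, so the competitor is a family too. Let $\tilde V,\tilde E,\tilde F$ be its associated objects. We will show that $\tilde x=x$.

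**ii) The Families Share Their Phases.** We claim that $V\subset\tilde V+\mathbb R$. Otherwise, let $w_1,\dots,w_r$, with $r\ge1$, be a basis of $V$ modulo $\tilde V+\mathbb R$. By (7) and Lemma 2, the compositum of the two fields satisfies
$$\operatorname{td}(F\tilde F)\ge3K+\dim\tilde V+r=\operatorname{td}\tilde F+r .$$
So the derivations $F\tilde F\to\mathbb F$ that vanish on $\tilde F$ form an $\mathbb F$-space of dimension at least $r$. Choose a nonzero one with $L(w_2)=\dots=L(w_r)=0$, and scale it so that $L(w_1)\in\{0,1\}$.

Its twist vanishes on $\tilde V+\mathbb R$, so it takes rational values on $V$. The derivation also kills $y[n]=\tilde y[n]\in\tilde F$. By Lemma 4 it vanishes on $F$, hence on $F\tilde F$. This contradiction proves the claim.

**iii) Domain Unfolding.** An alias adds a constant to $\omega_kT$, and the claim still allows this. One fold rules it out. For $k\ne l$ and any $j$,
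$$(\omega_kT)(\omega_lt_j)=(\omega_lT)(\omega_kt_j). \tag{11}$$
Work in the polynomial ring $\mathbb C[\tilde\omega,\tilde t]$. Each factor in (11) is a constant plus a nonzero element of $\tilde V$, and that element is homogeneous of degree one in $\tilde\omega$.

Suppose that a factor $\Pi$ has a nonzero constant term. A divisor of $\Pi$ that is free of $\tilde\omega$ divides this constant, so $\Pi$ is irreducible. It therefore divides a factor on the other side of (11). The quotient is free of $\tilde\omega$, and setting $\tilde\omega=0$ shows that it is constant. But the quotient is $(\omega_k/\omega_l)^{\pm1}$ or $(t_j/T)^{\pm1}$, which is nonconstant by Lemma 2.

Thus $\omega_kT$ and $\omega_kt_j$ lie in $\tilde V$. Consequently $u_k\in\tilde E$, and each $t_j$ is a rational function of $(\tilde\omega,\tilde t)$ that is homogeneous of degree zero in $\tilde\omega$. Equality of the samples now reads
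$$\int_{I_n}g=-\sum_k\frac{[\tilde p_k]_n}{\tilde\omega_k}+f_n,\qquad0\le n\le3K, \tag{12}$$
where $[\tilde p_k]_n\in\tilde E$, and $f_n\in\mathbb C(\tilde\omega,\tilde t)$ is homogeneous of degree zero in $\tilde\omega$.

Say that $\sum_{m=0}^{2K}c_mz^m$ *annihilates* $(f_n)$ if $\sum_mc_mf_{n+m}=0$ for $0\le n\le K$. By (8), Prony's filter
$$\mathsf H(z)=\prod_k(z-u_k)(z-u_k^{-1})\in\tilde E[z]$$
annihilates the left side of (12). Separate the degrees $0$ and $-1$ in the rational function field $\tilde E(\tilde\omega,\tilde t)$. This shows that $\mathsf H$ annihilates $(f_n)$ and each sequence $([\tilde p_k]_n)$.

The latter is a combination of $\tilde u_k^{\,n}$ and $\tilde u_k^{-n}$ with nonzero coefficients. So $\mathsf H(\tilde u_k)=0$, and $(\tilde\omega_k\pm\omega_l)T$ is constant for some $l$ and some sign. This constant lies in $\tilde V$, so it is zero by Lemma 2(a). The frequencies are positive and ordered, hence $\tilde\omega=\omega$.

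**iv) Range Unfolding.** Now $u_k=\tilde u_k$, so the elements $u_k+u_k^{-1}$ are algebraically independent over $\mathbb C(\tilde\omega,\tilde t)$. Expand
$$\mathsf H(z)=z^K\prod_k\big(z+z^{-1}-(u_k+u_k^{-1})\big)$$
in these elements. It follows that each polynomial $z^K(z+z^{-1})^m$, $0\le m\le K$, annihilates $(f_n)$.

The case $m=0$ gives $f_K=\dots=f_{2K}=0$. Taking $m=1,\dots,K$ in turn gives $f_{K-m}=f_{2K+m}=0$. So $\int_{I_n}g=\int_{I_n}\tilde g$ for $0\le n\le3K$. By (8) and the Vandermonde determinant, $C_k=\tilde C_k$ for all $k$. Hence $\tilde x=x$, a contradiction. ∎

**Corollary 1.** *In the setting of Theorem 2, for almost every $x$ with $\|g_x\|_\infty>\lambda$, infinitely many apertures contain a fold. Every block of $3K+1$ consecutive samples that includes such an aperture determines $g_x$.*

*Proof.* Time shifts preserve null sets in $X$, so Theorem 2 holds for all blocks at once. For almost every such $x$, the set of $\theta$ for which $G(\theta+t\omega)-\lambda$ takes both signs on $0<t<\tau$ is open and nonempty. The orbit $nT\omega$ is dense and visits this set infinitely often. ∎

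## IV. Sharpness and Noise

**Fewer Samples.** Theorem 2 fails if one sample is removed.

**Proposition 1.** *In the setting of Theorem 2, there is a nonempty open set of $x\in X$ for which $g_x$ has a fold in $I_0\cup\dots\cup I_{3K-1}$ but is not determined by $y[0],\dots,y[3K-1]$.*

*Proof.* Choose $\tilde x$ at which the Jacobian of Lemma 3 is invertible for $S=\{0,\dots,3K-1\}$. We may also require $\tilde A_K>0$ and $\widehat\varphi(\tilde\omega_K+m\omega_s)\ne0$ for all integers $m\ge0$.

Form $g$ by moving the last tone to frequency $\tilde\omega_K+m\omega_s$ while keeping $C_K$ fixed. By (8), the aperture integrals do not change, and $A_K\to\infty$ as $m\to\infty$. For large $m$, $g$ changes sign in each aperture, and the supremum $M$ of $|g|$ over the $3K$ apertures exceeds $\sum_k\tilde A_k$.

Scale both signals by $\lambda/M$. They now have the same samples, and the Jacobian at $\tilde x$ is still invertible. So signals near $\tilde g$, which never reach $\pm\lambda$, produce a whole neighborhood of this sample vector.

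The samples are continuous in $x$ by dominated convergence. Hence every signal near $g$ shares its samples with a signal that never folds. The signals near $g$ that exceed $\lambda$ in modulus in some aperture form the required open set. ∎

**A Single Tone.** Theorem 2 also fails for $K=1$. Take $T=\tau=1$ and $g(t)=A\sin((2\pi+\varepsilon)t+\phi)$, with $A>\lambda$ and with $\varepsilon>0$ and $|\phi|$ small. Every aperture contains folds. A full period of $\mathscr M_\lambda(g)$ integrates to zero, so the first four samples equal those of
$$\frac{A\varepsilon}{2\pi+\varepsilon}\sin(\varepsilon t+\phi).$$

**Noisy Samples.** Neither theorem depends on exact arithmetic in the way an irrational threshold ratio does.

**Corollary 2.**

*(a) Under the hypotheses of Theorem 1(a), add i.i.d. noise $w[n]$ of zero mean and any finite variance. The noisy infinite record determines $g$ almost surely.*

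*(b) In the setting of Theorem 2, let $\mathbf y(x)$ be the vector of $3K+1$ samples. For almost every $x$ with a fold in $I_0\cup\dots\cup I_{3K}$, and every compact $\mathcal K\subset X$ containing $x$, there is $C=C(x,\mathcal K)$ such that*
$$\|\tilde x-x\|\le C\,\|\mathbf y(\tilde x)-\mathbf y(x)\|\qquad(\tilde x\in\mathcal K).$$
*Hence least squares over $\mathcal K$, applied to $\mathbf y(x)+\mathbf w$, has error at most $2C\|\mathbf w\|$.*

*Proof.* (a) Almost surely, the empirical autocorrelations of $w$ tend to zero at all nonzero lags. Van der Corput's inequality then gives
$$\sup_\nu\Big|\frac1N\sum_{n<N}w[n]e^{-i\nu n}\Big|\to0 .$$
So the noisy record yields all Fourier–Bohr coefficients of the almost periodic sequence $y$, and hence $y$ itself.

(b) For almost every $x$, the signal meets no level at an endpoint or critical point of a closed aperture. Indeed, only countably many multiples of a given $g$ violate this. Near such a point the pattern is constant, and the fold times form a family.

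By Lemma 4, $\mathbf y$ is an analytic immersion at almost every such $x$. This gives the inequality near $x$. On the rest of $\mathcal K$ it follows from Theorem 2, continuity and compactness. ∎

## V. Conclusion

The finite bandwidth of a modulo converter makes its samples depend on fold times, and these can resolve aliasing. For almost every sum of $K\ge2$ sinusoids, one integrating channel identifies the signal from $3K+1$ consecutive samples once they contain a fold, at any rate and without a bound on the frequencies.

Three problems remain open. The first is an efficient decoder. The second is a quantitative noise bound, since we do not estimate the constant in Corollary 2 or describe the exceptional set in Theorem 2. The third is the ideal low-pass filter, which neither theorem covers.

## References

[1] R. Guo, Y. Zhu and A. Bhandari, "Sub-Nyquist USF spectral estimation: $K$ frequencies with $6K+4$ modulo samples," *IEEE Trans. Signal Process.*, vol. 72, 2024. arXiv:2409.16472.

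[2] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[4] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] A. Bhandari, F. Krahmer and R. Raskar, "Unlimited sampling of sparse sinusoidal mixtures," in *Proc. IEEE ISIT*, 2018.

[6] V. Pavlíček, R. Guo and A. Bhandari, "Bits, channels, frequencies and unlimited sensing: Pushing the limits of sub-Nyquist Prony," in *Proc. EUSIPCO*, 2024.

[7] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," arXiv:2510.27110.

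[8] Y. Kvich, S. Savariego, M. Namer and Y. C. Eldar, "Practical modulo sampling: Mitigating high-frequency components," arXiv:2501.11330.

[9] D. Florescu, F. Krahmer and A. Bhandari, "The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[10] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[11] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324.

[12] "When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?" arXiv:2612.47474.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[14] J. Kirby, "Exponential algebraicity in exponential fields," *Bull. London Math. Soc.*, vol. 42, 2010.

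[15] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, vol. 33, pp. 1–7, 1971.

[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.
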